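# Tensor completion with noncommuting factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montanari and Sun complete a random $d\times d\times d$ tensor of rank $d\le r\ll d^{3/2}$ from about $rd^{3/2}$ entries, by contracting the tensor with itself. With unlimited computation about $rd$ entries suffice, and the extra factor $d^{1/2}$ is usually attributed to computational hardness. We ask what happens when the factors of the tensor need not commute, so that its entries are $\sqrt r\,\tau(A_iB_jC_k)$ for operators of norm at most one and a tracial state $\tau$.

We show that the gap disappears. Under any sampling distribution, a semidefinite program completes every bounded tensor of this form from $O(rd^{3/2}\log d)$ entries. For $d^{1/2}\log d\ll r\le d^{3/2}$, every estimator needs $\Omega(rd^{3/2}/\log d)$ entries under some sampling distribution, whatever its running time. The lower bound comes from a converse to the contraction method: every tensor with small contraction matrices and small fibres is a tensor of tracial third moments. It also follows that the spectral bound on a random cubic form is attained by operators, up to a logarithmic factor.

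## 1. Introduction

A third-order tensor of rank at most $r$ can be written as

$$\mathbf T_{ijk}=\sqrt r\;\tau(A_iB_jC_k),\tag{1}$$

where $A_i,B_j,C_k$ are diagonal $r\times r$ matrices and $\tau$ is the normalized trace. With this scaling, random symmetric factors of order one give entries of order one. In the completion problem one sees $n$ entries of $\mathbf T$ and must predict the others.

For the overcomplete case $r\ge d$, Montanari and Sun [MS] introduced a spectral method based on the $d^2\times d^2$ contraction matrix

$$G_{(i,i'),(j,j')}=\sum_k \mathbf T_{ijk}\mathbf T_{i'j'k}.\tag{2}$$

It succeeds on random tensors when $n\gg rd^{3/2}$, which requires $r\ll d^{3/2}$. Both conditions miss the parameter count by a factor $d^{1/2}$.

The purpose of (2) is to regroup the indices $(i,j),(i',j')$ as $(i,i'),(j,j')$. In terms of the factors, this regrouping is the identity

$$\tau\big((A_iB_j)^*(A_{i'}B_{j'})\big)=\tau\big((A_i^*A_{i'})(B_{j'}B_j^*)\big).\tag{3}$$

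It uses the cyclicity of the trace, but not commutativity. We therefore ask: *how many entries are needed to complete (1) when the factors are arbitrary contractions and $\tau$ is an arbitrary tracial state?* We find that the two conditions of [MS] are, up to logarithms, the information-theoretic limits of this problem.

### 1.1. Related work

*Algorithms.* Barak and Moitra [BM] obtained the sample size $rd^{3/2}$ from the sum-of-squares (SOS) hierarchy. They bounded a Rademacher complexity by the Cauchy–Schwarz argument used to refute random formulas [CGL]. Exact completion at this sample size is known for orthogonal components [PS] and for random overcomplete components [KP]. Non-backtracking methods remove the logarithms for weak recovery at bounded rank [SZ]. These results concern uniform sampling and commuting factors. Refutation was extended to arbitrary clause positions in [AGK], and simplified by a reweighting in [HKM]. Our upper bound adapts [BM, AGK, HKM].

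*Evidence for optimality.* For commuting factors, a lower bound of order $rd^{3/2}$ must restrict the algorithm. The evidence includes reductions from random refutation [BM] and SOS lower bounds of limited degree [BM, PR]. The degree restriction is necessary, since high levels of the hierarchy improve on the spectral bound by polynomial factors [BGL].

*Noncommutative moments.* Tracial optimization has its own semidefinite hierarchy [BKP]. Entangled three-player XOR games [WHKN] are a different model, because there the operators of different players commute. The closest precedent we know is in group theory. Random groups with $d$ generators and relations of length three collapse at $d^{3/2+o(1)}$ relations [Żu], and the infinite groups of [CMSZ] have on the order of $d^{3/2}$ such relations. These examples impose exact relations. Our lower bound requires up to $d^3$ weak correlations to hold at once.

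### 1.2. Main contributions

*A converse to the contraction method.* Our main result, Theorem 3, constructs operators with prescribed third moments. Its only hypotheses are bounds on the contraction matrices and on the fibres of the tensor. For example, a typical array of $d^3$ random signs, multiplied by $cd^{-3/4}(\log d)^{-1/2}$, equals $\tau(A_iB_jC_k)$ for some contractions. For commuting contractions the multiplier can be at most $O(d^{-1})$.

*Matching bounds for completion.* Theorems 1 and 2 determine the distribution-free sample complexity of (1) within a factor $O(\log^2d)$. They do so for $d^{1/2}\log d\ll r\le d^{3/2}$, which contains the whole overcomplete range of [MS], and for large constant $r$. The upper bound is attained in polynomial time, and the lower bound is unconditional.

### 1.3. Organization of the paper

Section 2 defines the model. Sections 3 and 4 state the upper and lower bounds, and Section 5 states the realization theorem. All proofs are in the appendices.

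## 2. Preliminaries

### 2.1. Notation and terminology

We assume $d\ge2$. The letters $c,C$ denote positive absolute constants. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\mathbf T\|_\infty$ for the largest absolute entry. A *fibre* is a set of $d$ positions in $[d]^3$ obtained by fixing two coordinates.

Positions $u_1,\dots,u_n$ are drawn independently from a distribution $\nu$ on $[d]^3$, and the entries $\mathbf T_{u_t}$ are revealed. Error is measured by $\|\mathbf X\|_\nu^2=\sum_u\nu(u)\mathbf X_u^2$.

### 2.2. Tracial tensors

Let $\mathcal C$ be the set of tensors $(\operatorname{Re}\tau(A_iB_jC_k))_{i,j,k\le d}$, where $\tau$ is a tracial state on a von Neumann algebra and the $3d$ operators have norm at most one. This set is symmetric, and direct sums show that it is convex. Put

$$\mathcal T(d,r)=\{\mathbf T\in\sqrt r\,\mathcal C:\ \|\mathbf T\|_\infty\le1\}.$$

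The random tensor of [MS, Assumption 2], multiplied by $d^{3/2}r^{-1/2}$ and divided by a power of $\log d$, lies in $\mathcal T(d,r)$ with high probability. The class also contains every tensor ring $\operatorname{tr}(A_iB_jC_k)$ with entries in $[-1,1]$ whose factors are contractions of size $\sqrt r\times\sqrt r$.

Commutative algebras give tensors in a constant multiple of the convex hull of the rank-one sign tensors. There are at most $2^{3d}$ sign tensors of rank one, so $O(rd)$ entries suffice for this subclass when computation is unrestricted.

## 3. Completion via contraction

Take formal letters $a_i,b_j,c_k$ and their adjoints. Consider real linear functionals $\varphi$ on words of length at most four with the following properties:

- $\varphi$ is invariant under adjoints and cyclic shifts;
- the matrix $(\varphi(v^*w))$, indexed by words of length at most two, is positive semidefinite with diagonal entries at most one.

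Let $\mathcal K$ be the set of resulting tensors $(\varphi(a_ib_jc_k))$. Taking $\varphi=\operatorname{Re}\tau$ shows that $\mathcal C\subseteq\mathcal K$.

> **Algorithm 1.** Input: the observed entries and $r$.
>
> Return a tensor $\widehat{\mathbf T}$ minimizing $\sum_t(\mathbf X_{u_t}-\mathbf T_{u_t})^2$ over $\mathbf X\in\sqrt r\,\mathcal K$ with $\|\mathbf X\|_\infty\le1$.

This is a semidefinite program whose moment matrix has side $O(d^2)$. It does not use $\nu$.

**Theorem 1.** *For every $\nu$ and every $\mathbf T\in\mathcal T(d,r)$,*

$$\mathbb E\|\widehat{\mathbf T}-\mathbf T\|_\nu^2\le C\left(\frac{rd^{3/2}\log(dn)}{n}\right)^{1/2}.$$

## 4. Information-theoretic lower bounds

**Theorem 2.** *Let $d\ge C$. In each case below there is a distribution $\nu$ such that every estimator, even one that knows $\nu$, has $\mathbb E\|\widehat{\mathbf T}-\mathbf T\|_\nu^2\ge1/4$ for some $\mathbf T\in\mathcal T(d,r)$.*

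*(a) $r\ge Cd^{1/2}\log d$ and $n\le c\min\{rd^{3/2}/\log d,\ d^3\}$.*

*(b) $C\le r\le d^2$ and $n\le c\,r^{1/2}d^{3/2}$.*

*(c) $r\ge C\log d$ and $n\le c\min\{(r/\log d)^2,\ d^3\}$. In this case $\nu$ is uniform.*

Part (a) shows that the sample size $rd^{3/2}$ is necessary. Part (c) shows that the condition $r\ll d^{3/2}$ is necessary, up to a logarithm, even for uniform sampling. Indeed, $o(d^3)$ entries suffice when $r=o(d^{3/2}/\log d)$, while a constant fraction of all entries is needed when $r\ge d^{3/2}\log d$.

## 5. Operators with prescribed third moments

For a real tensor $\mathbf Z$, remove from (2) the terms that pair an entry with itself:

$$G^{(3)}_{(i,i'),(j,j')}=\mathbf 1\{(i,j)\ne(i',j')\}\sum_k\mathbf Z_{ijk}\mathbf Z_{i'j'k}.$$

Define $G^{(1)}$ and $G^{(2)}$ by contracting the other modes, and set

$$\kappa(\mathbf Z)=\max_l\|G^{(l)}\|+d^{1/2}\max_{\text{fibres }L}\ \sum_{u\in L}\mathbf Z_u^2 .$$

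**Theorem 3.** *Every $\mathbf Z\in\mathbb R^{d\times d\times d}$ belongs to $C\kappa(\mathbf Z)^{1/2}\,\mathcal C$.*

**Corollary 4.** *Let $E\subseteq[d]^3$ meet each fibre in at most $s$ positions. Let $\mathbf S$ have independent uniform signs on $E$ and vanish elsewhere. With probability at least $15/16$, we have $\mathbf S\in\mathcal T(d,Csd^{1/2}\log d)$. Moreover,*

$$\frac{c\,|E|}{(sd^{1/2}\log d)^{1/2}}\le\mathbb E\sup_{\mathbf X\in\mathcal C}\langle\mathbf S,\mathbf X\rangle\le\mathbb E\sup_{\mathbf X\in\mathcal K}\langle\mathbf S,\mathbf X\rangle\le C\big(|E|\,d^{3/2}\log d\big)^{1/2}.$$

The two ends agree within a factor $O(\log d)$ when $|E|$ has order $sd^2$. This includes random 3XOR with at least $d^2\log d$ clauses. For $E=[d]^3$ the tracial maximum is $d^{9/4}$ up to logarithms, while the commutative maximum has order $d^2$. Hence no level of the tracial hierarchy improves on the spectral bound by more than a logarithm.

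For sparse tensors we have the following variant.

**Proposition 5.** *Suppose that each projection of $E\subseteq[d]^3$ onto two coordinates is injective, and that its image is a bipartite graph without 4-cycles. Then $\mathcal C$ contains every tensor supported on $E$ with entries in $[-c,c]$.*

The proofs use the twisted Fock space of Bożejko and Speicher [BS], with the contraction matrix as the twist. Each operator is a sum of creation, annihilation and preservation terms, as for free Poisson variables [Sp].

The main obstacle is that the terms removed from (2) would give the twist a large eigenvalue. We cancel these terms by adding directions of negative squared length, and then prove that the resulting trace is still positive. The construction was guided by Kuperberg's non-elliptic webs [Ku] and by the factorization along minimal separators in [BHK+], but it uses no results from those papers.

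**Remark.** Three questions remain open.

1. For $1\ll r\ll d^{1/2}\log d$, our bounds differ by a factor of about $r^{1/2}$.
2. The distribution in Theorem 2(a) has uniform two-coordinate marginals but is in general not uniform. We do not determine the sample complexity under uniform sampling for all $r$.
3. Our operators act on an infinite-dimensional space. Tracial states cannot always be approximated by matrices [JNVWY], and we do not know whether these can.

## Appendix A. Matrix inequalities

Let $\varepsilon_t,\varepsilon'_t$ be independent uniform signs. For $D_1\times D_2$ matrices we use the matrix Khintchine inequality [Tr, Theorem 4.1.1],

$$\mathbb E\Big\|\sum_t\varepsilon_tM_t\Big\|\le\sqrt{2\log(D_1+D_2)}\,\max\Big\{\Big\|\sum_t M_tM_t^{\mathsf T}\Big\|,\Big\|\sum_t M_t^{\mathsf T}M_t\Big\|\Big\}^{1/2},$$

and decoupling [FR, Theorem 8.11],

$$\mathbb E\Big\|\sum_{t\ne t'}\varepsilon_t\varepsilon_{t'}M_{tt'}\Big\|\le4\,\mathbb E\Big\|\sum_{t\ne t'}\varepsilon_t\varepsilon'_{t'}M_{tt'}\Big\|.$$

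**Lemma 6.** *Let $i_t,j_t\in[d]$ for $t\le n$. Partition $[n]$ into groups, and suppose that within each group every value occurs at most $h$ times among the $i_t$ and at most $h$ times among the $j_t$. Let $\mathcal P$ be the set of ordered pairs $t\ne t'$ lying in a common group, and put*

$$G=\sum_{(t,t')\in\mathcal P}\varepsilon_t\varepsilon_{t'}\,e_{(i_t,i_{t'})}e_{(j_t,j_{t'})}^{\mathsf T}.$$

*Let $P,Q$ be diagonal matrices with diagonal entries at least $w\ge h^2$. Suppose also that each diagonal entry of $P$ (respectively $Q$) is at least the number of pairs contributing to that row (respectively column) of $G$. Then*

$$\mathbb E\|P^{-1/2}GQ^{-1/2}\|\le Cw^{-1/2}\log(dn).$$

*Proof.* Decouple and apply the Khintchine inequality twice, as in [HP]. This bounds the expectation by $C\log(dn)$ times the largest norm of four block matrices. In these, each of $t,t'$ serves as either a block row index or a block column index.

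If both are row indices, the columns are orthogonal and have squared norm at most $1/w$. The case of two column indices is symmetric. In the two mixed cases, every row and column has at most $h$ nonzero entries, each at most $1/w$. The norm is then at most $h/w\le w^{-1/2}$. ∎

## Appendix B. Construction of tracial states

### B.1. Setting

Let $V=V_+\oplus V_-$ be an orthogonal splitting of a finite-dimensional real Euclidean space. Vectors in $V_\pm$ have *sign* $\pm$. Let $x\mapsto\bar x$ be a linear isometric involution exchanging $V_+$ and $V_-$. Let $\Pi$ be an orthogonal projection that preserves $V_\pm$ and commutes with the involution. Put

$$\Pi_0=1-\Pi,\quad V_0=\Pi_0V,\quad J=\Pi_0-\Pi,\quad[x,y]=\langle x,Jy\rangle,\quad\beta(x\otimes y)=[\bar x,y].$$

The form $\beta$ is symmetric and pairs opposite signs. Below, $v$ and $v'$ run over an orthonormal basis of vectors with signs. The dual basis for $\beta$ is $v^\vee=J\bar v$.

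Let $z$ be a cyclically invariant trilinear form on $V$. Assume that it vanishes on arguments of unequal signs, and that $z(\bar x,\bar y,\bar w)=z(w,y,x)$. Define

$$m(x\otimes y)=\sum_vz(x,y,v)v^\vee,\qquad\Delta y=\sum_{v,v'}z(y,v',v)\,v^\vee\otimes v'^\vee,$$

$$H(x\otimes y)=\sum_vm(x\otimes v)\otimes m(v^\vee\otimes y).$$

Then $\|\Delta\|=\|m\|$ and $\overline{m(x\otimes y)}=m(\bar y\otimes\bar x)$. We call tensor factors *letters*. The map $m$ sends two letters of equal sign to one letter of the opposite sign. The map $H$ vanishes on equal signs and exchanges unequal signs.

A subscript $i$ means that a map acts on letters $i,i+1$. Substituting the definitions and using cyclicity gives

$$H=(1\otimes m)(\Delta\otimes1)=(m\otimes1)(1\otimes\Delta),\tag{4}$$

and, on three letters,

$$m_1H_2=m_2H_1=(m\otimes m)(1\otimes\Delta\otimes1),\quad\beta_1H_2=mm_1,\quad\beta_2H_1=mm_2,\quad\beta m_1=\beta m_2=z.\tag{5}$$

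**Proposition 7.** *There is an absolute constant $\delta\in(0,1/2]$ with the following property. Suppose that*

$$\|H\|\le\delta,\qquad\|\Pi m\|\le\delta,\qquad\|\Pi\,m\,m_1H_2\|\le\delta.\tag{6}$$

*Then there are operators $X(x)$, for $x\in V_0$, in a von Neumann algebra with a tracial state $\tau$, such that $\|X(x)\|\le5\|x\|$ and $\tau(X(x)X(y)X(w))=z(x,y,w)$.*

The rest of this appendix proves the proposition.

### B.2. The operators

Let $F=\bigoplus_{p\ge0}V^{\otimes p}$ be the algebraic tensor algebra, with empty word $\Omega$. Define $F_0$ in the same way from $V_0$. For $j\ge2$, define three maps on $j$ letters:

$$M^{(j)}=m_1H_2\cdots H_{j-1},\qquad N^{(j)}=\beta_1H_2\cdots H_{j-1},\qquad\tilde N^{(j)}=\beta_{j-1}H_{j-2}\cdots H_1 .$$

A *left piece* $P^{(j)}$ is $M^{(j)}$ or $N^{(j)}$, applied to the first $j$ letters of a word. A *right piece* $\tilde P^{(j)}$ is $M^{(j)}$ or $\tilde N^{(j)}$, applied to the last $j$ letters. By (5), for $j\ge2$,

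$$P^{(j+1)}=(P^{(j)}\otimes1)H_j,\qquad\tilde P^{(j+1)}=(1\otimes\tilde P^{(j)})H_1,\tag{7}$$

$$N^{(j+1)}=M^{(j)}m_1,\qquad\tilde N^{(j+1)}=M^{(j)}m_j.\tag{8}$$

Following the signs through the definitions gives two rules.

- **(S1)** All output letters of a piece have the same sign.
- **(S2)** Except for $M^{(2)}$, a left piece vanishes if its last two inputs have the same sign, and a right piece vanishes if its first two inputs have the same sign.

Define $X(x)\xi$ to be $x\otimes\xi$ plus the sum of all left pieces applied to $x\otimes\xi$. Define $Y(y)\xi$ to be $\xi\otimes y$ plus the sum of all right pieces applied to $\xi\otimes y$.

Extend $X$ multiplicatively to $F$. Give $F$ the involution $(x_1\cdots x_p)^*=\bar x_p\cdots\bar x_1$, and let $\tau(w)$ be the coefficient of $\Omega$ in $X(w)\Omega$. For three letters,

$$\tau(xyw)=\beta(x\otimes m(y\otimes w))=z(x,y,w).\tag{9}$$

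**Lemma 8.** *The maps $X(x)$ and $Y(y)$ commute, and $\tau$ is a trace.*

*Proof.* Let $x\otimes\xi\otimes y$ have $p$ letters. A term of $X(x)Y(y)\xi$ applies an optional right piece that avoids the first letter, and then an optional left piece. There are three kinds of terms.

First, the pieces may act on disjoint sets of original letters, with the left piece avoiding the last letter. These terms also occur in $Y(y)X(x)\xi$.

Second, a left piece may act alone on the whole word. This contributes $M^{(p)}+N^{(p)}$.

Third, the left piece may read an output of the right piece. It then reads exactly one output. This follows from (S1) and (S2), since $M^{(2)}$ reads the untouched first letter. By (7), the terms whose right piece has at least three inputs sum to

$$\sum_{\substack{j+l=p\\ j,l\ge2}}\ \sum_{P,\tilde P}(P^{(j)}\otimes\tilde P^{(l)})H_j .$$

A right piece with two inputs and nonempty output is $m$. For $p\ge3$ it contributes

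$$M^{(p-1)}m_{p-1}+N^{(p-1)}m_{p-1}=\tilde N^{(p)}+N^{(p-1)}m_{p-1}.$$

For $p\ge3$, the corresponding expansion of $Y(y)X(x)\xi$ gives the same total, with $\tilde N^{(p-1)}m_1$ in place of $N^{(p-1)}m_{p-1}$. These two maps both equal $z$ if $p=3$, and both equal $M^{(p-2)}(m\otimes1^{\otimes(p-4)}\otimes m)$ if $p\ge4$. For $p=2$ both expansions are $1+m+\beta$. This proves commutation.

Let $\psi=X(w)\Omega$, with one-letter component $\psi_1$. Since $X(x)\Omega=Y(x)\Omega$, we have $X(wx)\Omega=Y(x)\psi$. Therefore $\tau(wx)=\beta(\psi_1\otimes x)=\beta(x\otimes\psi_1)=\tau(xw)$. ∎

Among any three signs, two are equal. Hence $H_1H_2H_1=0=H_2H_1H_2$, and the braid relations hold. For a permutation $\pi$, we can therefore define $H_\pi$ as the product of the $H_i$ along any reduced expression. Following [BS], put

$$[\xi,\eta]=\sum_p\sum_{\pi\in S_p}\langle\xi_p,J^{\otimes p}H_\pi\eta_p\rangle\qquad(\xi,\eta\in F).$$

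**Lemma 9.** *This form is symmetric, and $\tau(w^*w')=[X(w)\Omega,X(w')\Omega]$.*

*Proof.* We have

$$\langle x'\otimes y',J^{\otimes2}H(x\otimes y)\rangle=\sum_vz(x,v,\bar x')\,z(v^\vee,y,\bar y').\tag{10}$$

By the conjugation rule for $z$, this is unchanged when $(x,y)$ and $(x',y')$ are exchanged. So $H_\pi$ and $H_{\pi^{-1}}$ are adjoint for $\langle\cdot,J^{\otimes p}\cdot\rangle$, which proves symmetry.

On $p$ letters let $R=1+H_1+H_1H_2+\dots+H_1\cdots H_{p-1}$. Put $\ell(x)\xi=x\otimes\xi$ and $a(x)\xi=\beta_1(x\otimes R\xi)$, with $a(x)\Omega=0$. The coset decomposition

$$\sum_{\pi\in S_p}H_\pi=\Big(1\otimes\sum_{\pi\in S_{p-1}}H_\pi\Big)R$$

shows that $\ell(x)$ and $a(\bar x)$ are adjoint for $[\cdot,\cdot]$. By definition $X(x)=\ell(x)+a(x)+\Lambda(x)$, where

$$\Lambda(x)\xi=m_1(x\otimes R\xi)=\sum_{v,v'}z(x,v,v')\,\ell(v'^\vee)a(v^\vee)\xi .$$

Since $z(x,v,v')=z(\bar x,\bar v',\bar v)$, the adjoint of $\Lambda(x)$ is $\Lambda(\bar x)$. Thus the adjoint of $X(x)$ is $X(\bar x)$, and the formula follows. ∎

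### B.3. Eliminating the negative directions

We now show that for $w\in F_0$, the negative letters of $X(w)\Omega$ are determined locally by its longer components.

Regard $F\otimes V\otimes F$ as the span of words with one marked letter. For $a,b\ge0$, the maps

$$U_{a,b}=M^{(a+b+2)},\qquad W_{a,b}=m_{a+1}M^{(a+b+3)}$$

each have $a+b+1$ outputs. We mark output number $a+1$. Let $I$ be the identity on one letter, with its output marked. Call $I$, $-U_{a,b}$ and $W_{a,b}$ the *marked pieces*.

Define $\partial:F\to F\otimes V\otimes F$ as the sum of all marked pieces, applied in all positions to consecutive letters.

**Lemma 10.** $\ \partial X(x)\xi=\Omega\otimes x\otimes\xi+(X(x)\otimes1\otimes1)\,\partial\xi$.

*Proof.* A term on the left applies an optional left piece $P$ to $x\otimes\xi$, and then a marked piece $B$. A term of $(X(x)\otimes1\otimes1)\partial\xi$ applies $B$ away from the first letter, and then an optional $P$ strictly to the left of the mark. Terms in which the pieces read disjoint sets of original letters, with $B$ avoiding the first letter, occur on both sides.

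In the other terms of $(X(x)\otimes1\otimes1)\partial\xi$, the piece $P=P^{(j)}$ reads an output of $B=B_{a,b}$, where $a\ge1$. By (S1) and (S2) it reads exactly one. By (7), this term equals

$$(P^{(j)}\otimes B_{a-1,b})H_j.$$

This is $P^{(j+1)}$ followed by $B_{a-1,b}$, starting at the last output of $P^{(j+1)}$. So these terms match exactly those on the left in which $P$ has at least three inputs, $B\ne I$, and $B$ reads exactly one output of $P$.

Let $D=\sum_{a,b}(U_{a,b}-W_{a,b})$, applied at the start of the word. The unmatched terms on the left are as follows.

1. $P$ is absent and $B$ reads the first letter. These give $\Omega\otimes x\otimes\xi$ and $-D$.
2. $P=M^{(2)}$, and $B\ne I$ reads its output. These give $-Dm_1$.
3. $B=I$ reads an output of $P$, or $B$ reads at least two outputs of $P$. In the latter case $B=-U_{0,0}$, by (S1) and (S2). The pieces $P=M^{(j)}$ therefore give $D$. By (8), the pieces $P=N^{(j)}$ give $Dm_1$.

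Their sum is $\Omega\otimes x\otimes\xi$. ∎

Let $w\in F_0$ and $\psi=X(w)\Omega$. Since $\partial\Omega=0$, Lemma 10 and induction give $\partial\psi\in F\otimes V_0\otimes F$.

Call $U_{a,b}$ or $-W_{a,b}$, followed by $\Pi$ on the marked letter, a *gate*. A gate $g$ has $e(g)\in\{1,2\}$ more inputs than outputs. Applying $\Pi$ to the marked letter of $\partial\psi$ gives, for $1\le t\le p$,

$$(1^{\otimes(t-1)}\otimes\Pi\otimes1^{\otimes(p-t)})\,\psi_p=\sum_g g^{[t]}\,\psi_{p+e(g)}.\tag{11}$$

Here $g^{[t]}$ is the gate with its marked output at position $t$, and the sum is over gates with $[t-a,t+b]\subseteq[1,p]$.

By (7), a gate consists of $a+b$ copies of $H$, followed by $\Pi m$ or $-\Pi mm_1H_2$. So (6) gives

$$\|g\|\le\delta^{a+b+1}.\tag{12}$$

### B.4. Positivity

**Lemma 11.** *If $\delta$ is small enough, then $\tau(w^*w)\ge0$ for every $w\in F_0$.*

*Proof.* Let $\psi=X(w)\Omega$, and define $\phi\in F_0$ by $\phi_p=\Pi_0^{\otimes p}\psi_p$. We expand $[\psi,\psi]$ as a quadratic form in $\phi$. We then bound it below by an induction like the one in the Lovász local lemma.

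*Step 1: expansion.* Decompose $\psi_p$ according to its first letter in $\Pi V$, and use (11). This gives

$$\psi_p=\phi_p+\sum_{t,g}S_{t,g}\,\psi_{p+e(g)},\qquad S_{t,g}=(\Pi_0^{\otimes(t-1)}\otimes1)\,g^{[t]} .$$

Iterating terminates, because $\psi$ has finite degree. Thus $\psi=K\phi$, where $K=\sum_hK_h$. A *history* $h$ consists of an initial length and a possibly empty sequence of steps $(t_1,g_1),\dots,(t_l,g_l)$, and

$$K_h=S_{t_1,g_1}\cdots S_{t_l,g_l}\,\Pi_0^{\otimes p'},$$

with $p'$ the final length.

If $t_{i+1}<t_i-a_i$, then the letter at position $t_{i+1}$ is projected by $\Pi$ and next by $\Pi_0$, so $K_h=0$. We therefore keep only histories satisfying

$$t_{i+1}\ge t_i-a_i\quad\text{for all }i.\tag{13}$$

Define a symmetric form on $F_0$ by $\mathcal Q(\phi,\phi')=[K\phi,K\phi']$. By Lemma 9, it suffices to show that $\mathcal Q\succeq0$. The form $\mathcal Q$ is the sum of the operators

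$$q_\gamma=K_h^{\mathsf T}J^{\otimes p}H_\pi K_{h'},\qquad\gamma=(p,\pi,h,h'),$$

where $\pi\in S_p$ and both histories have initial length $p$. Only finitely many terms have given input and output lengths.

Let the *size* $\sigma$ of $\gamma$ be the number of inversions of $\pi$, plus the sum of $a+b+1$ over all gates in $h$ and $h'$. By (6) and (12), $\|q_\gamma\|\le\delta^\sigma$.

*Step 2: factorization.* Each step of a history replaces an interval $[t-a,t+b]$ by a longer interval. Follow one of the $p-1$ gaps of the initial word through these replacements. Say that the gap *survives* if it is never interior to a replaced interval.

If a gap survives, (13) forces all steps on its left to precede all steps on its right. So the history is a concatenation of histories $h^L,h^R$ for the two parts. Conversely, every such concatenation satisfies (13). Moreover $K_h=K_{h^L}\otimes K_{h^R}$, because the right steps act on the left letters only through $\Pi_0$, and these projections are absorbed by the final projection in $K_{h^L}$.

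Say that $\gamma$ *splits* at a gap if the gap survives both histories and $\pi$ preserves its two sides. Splitting at the first such gap, or at the end of the word if there is none, gives

$$\mathcal Q=\Omega\Omega^{\mathsf T}+1\otimes\mathcal Q+\sum_{\gamma\in\Gamma}q_\gamma\otimes\mathcal Q .\tag{14}$$

Here $\Gamma$ is the set of terms of positive size that do not split. The only nonempty term of size zero that does not split is the identity $1$ on $V_0$.

*Step 3: counting.* Let $\gamma\in\Gamma$ have size $\sigma$. A gate destroys at most $a+b$ gaps, and $\pi$ destroys at most as many gaps as it has inversions. So $p\le\sigma+1$, and every word occurring in $\gamma$ has length at most $4\sigma$.

There are at most $C^\sigma$ such terms, for the following reasons.

- The permutation is determined by its inversion table, a list of $p$ nonnegative integers with sum at most $\sigma$.
- A sequence of gates is encoded by a string of length at most $\sigma$ over four symbols. For each gate, write $a$ copies of one symbol, its type $U$ or $W$, and $b$ copies of another symbol.
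- By (13), the numbers $t_i+a_1+\dots+a_{i-1}$ form a nondecreasing sequence of length at most $\sigma$ in $[1,5\sigma]$.

We may therefore fix $\delta$ so that

$$\sum_{\gamma\in\Gamma}16^{\sigma(\gamma)}\|q_\gamma\|\le\sum_{\sigma\ge1}(16C\delta)^\sigma\le\tfrac12.\tag{15}$$

*Step 4: induction.* Write $\mathcal Q^{(p)}=1^{\otimes p}\otimes\mathcal Q$. This form ignores components of length below $p$. We prove by induction on $L$ that

$$\mathcal Q\succeq\tfrac12\mathcal Q^{(1)}\succeq0\quad\text{on tensors of degree at most }L.$$

The case $L=0$ is clear. Assume the claim for $L-1$. Tensoring it with identities gives $0\preceq\mathcal Q^{(p)}\preceq2^{p-1}\mathcal Q^{(1)}$ in degree at most $L$, for every $p\ge1$.

Let $\gamma\in\Gamma$ have input and output lengths $p',p''$, which lie in $[1,4\sigma]$. Since $\mathcal Q$ is positive semidefinite in degree at most $L-1$, Cauchy–Schwarz gives

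$$|(q_\gamma\otimes\mathcal Q)(\phi,\phi)|\le\|q_\gamma\|\big(\mathcal Q^{(p')}(\phi,\phi)\,\mathcal Q^{(p'')}(\phi,\phi)\big)^{1/2}\le16^\sigma\|q_\gamma\|\,\mathcal Q^{(1)}(\phi,\phi)$$

for every $\phi$ of degree at most $L$. Now (14) and (15) complete the induction. ∎

*Proof of Proposition 7.* By (10), the number $[m(x\otimes y),m(x\otimes y)]$ equals $\langle y\otimes\bar y,J^{\otimes2}H(\bar x\otimes x)\rangle$. Hence

$$\|m(x\otimes y)\|^2=[m(x\otimes y),m(x\otimes y)]+2\|\Pi m(x\otimes y)\|^2\le(\delta+2\delta^2)\|x\|^2\|y\|^2\le\|x\|^2\|y\|^2 .$$

Also $\|R\|\le2$. So $X(x)=\ell(x)+a(x)+\Lambda(x)$ has norm at most $5\|x\|$ for the Euclidean norm on $F$.

By Lemmas 8, 9 and 11, $\tau$ extends to a positive unital trace on the complexification of $F_0$. Let $x\in V_0$ be a unit vector and put $s_j=\tau(w^*(x^*x)^jw)$. This sequence is nonnegative, and it is log-convex by Cauchy–Schwarz. The Euclidean bound gives $s_j=O(25^j)$, so $s_1\le25s_0$.

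Left multiplication by $x$ therefore has norm at most $5$ in the GNS representation. The vector state is tracial on the generated von Neumann algebra, and (9) gives the third moments. ∎

## Appendix C. Realization and lower bounds

### C.1. The space attached to a tensor

Regard the three coordinates $u_1,u_2,u_3$ of a position $u$ as lying in three disjoint copies of $[d]$, with modes indexed by $l\in\mathbb Z/3$. Let $V_+$ have an orthonormal basis consisting of a vector $e_i$ for each of the $3d$ indices and a vector $g_{u,l}$ for each position and mode. Let $V_-$ be a conjugate copy. Let $\Pi$ project onto the span of all $g_{u,l}$ and $\bar g_{u,l}$.

The vectors $f_{u,l}=e_{u_l}+g_{u,l}$ satisfy

$$[f_{u,l},f_{u',l'}]=\mathbf 1\{l=l',\ u_l=u'_l,\ u\ne u'\}.\tag{16}$$

For $x,y,w\in V_+$ put

$$z(x,y,w)=\sum_{u,l}\mathbf Z_u\,[f_{u,l},x]\,[f_{u,l+1},y]\,[f_{u,l+2},w],$$

and extend $z$ by the rules in B.1. Then $z(e_{u_1},e_{u_2},e_{u_3})=\mathbf Z_u$. By Proposition 7,$$\text{the bounds (6) imply }\mathbf Z\in125\,\mathcal C.\tag{17}$$

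For $x,y\in V_+$, the definitions and (16) give

$$m(x\otimes y)=\sum_{u,l}\mathbf Z_u[f_{u,l},x][f_{u,l+1},y]\,\bar f_{u,l+2},\qquad\Delta\bar y=\sum_{u,l}\mathbf Z_u[f_{u,l},y]\,f_{u,l+1}\otimes f_{u,l+2},\tag{18}$$

$$H(x\otimes\bar y)=\sum_l\ \sum_{\substack{u\ne u'\\u_{l+1}=u'_{l+1}}}\mathbf Z_u\mathbf Z_{u'}[f_{u,l},x][f_{u',l},y]\ \bar f_{u,l+2}\otimes f_{u',l+2}.\tag{19}$$

Different values of $l$ have orthogonal domains and orthogonal ranges. The blocks with reversed signs have the same norms, by conjugation or by (10).

*Proof of Theorem 3.* By homogeneity, it suffices to verify (6) when $\kappa(\mathbf Z)$ equals a small absolute constant $\eta$. Put $\lambda=\eta d^{-1/2}$, which bounds the sum of squares on each fibre.

Write $f_{u,l}\otimes f_{u,l+1}=e_{u_l}\otimes e_{u_{l+1}}+\rho_{u,l}$. The vectors $\rho_{u,l}$ have squared norm $3$, and they are orthogonal to one another and to $V_0^{\otimes2}$. Thus (18) gives

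$$\|\Pi m\|^2\le\lambda+3\|\mathbf Z\|_\infty^2\le4\lambda,\qquad\|\Pi_0m\|^2\le\omega^2+3\lambda d,$$

where $\omega$ is the largest norm of a $d\times d^2$ unfolding of $\mathbf Z$.

The Gram matrix $(\sum_{i,j}\mathbf Z_{ijk}\mathbf Z_{ijk'})_{k,k'}$ has diagonal entries at most $\lambda d$. Its off-diagonal part is obtained by multiplying $G^{(1)}$ by the vector $\sum_je_{(j,j)}$, so it has Frobenius norm at most $\eta d^{1/2}$. The same holds in the other modes. Hence $\omega^2\le2\eta d^{1/2}$, and

$$\|m\|^2\le9\eta d^{1/2},\qquad\|\Pi m\|\,\|m\|\le6\eta .$$

By (19), the compression of $H$ to $V_0^{\otimes2}$ has norm $\max_l\|G^{(l)}\|\le\eta$. By (4), both $(\Pi\otimes1)H$ and $(1\otimes\Pi)H$ have norm at most $\|\Pi m\|\|\Delta\|\le6\eta$. By (10), so do $H(\Pi\otimes1)$ and $H(1\otimes\Pi)$. Consequently

$$\|H\|\le25\eta,\qquad\|\Pi m\|\le2\eta^{1/2},\qquad\|\Pi mm_1H_2\|\le150\eta^2 .$$

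For small $\eta$ these imply (6), and (17) finishes the proof. ∎

*Proof of Proposition 5.* Let $\theta=\|\mathbf Z\|_\infty$. By injectivity, the vectors $f_{u,l}\otimes f_{u,l+1}$ for $u\in E$ are orthogonal. They have norm $2$, so $\|\Pi m\|\le2\theta$.

In (19), a pair $(u,u')$ is determined by $(u_l,u'_l)$, since two distinct vertices have at most one common neighbour. It is likewise determined by $(u_{l+2},u'_{l+2})$. So the input vectors in (19) are orthogonal, as are the output vectors, and $\|H\|\le4\theta^2$.

Finally, expand $mm_1H_2=m(m\otimes m)(1\otimes\Delta\otimes1)$ using (18). Every term involves four positions $u^1,\dots,u^4\in E$ and a factor

$$[f_{u^1,l},f_{u^2,l}]\,[f_{u^2,l+1},f_{u^3,l+1}]\,[f_{u^3,l},f_{u^4,l}]\,[f_{u^4,l+1},f_{u^1,l+1}].$$

By (16) and injectivity, a nonzero factor would give a 4-cycle in the projection onto modes $l,l+1$. Hence $mm_1H_2=0$. Apply (17) with $\theta$ small. ∎

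*Proof of Corollary 4.* Apply Lemma 6 to the positions in $E$, grouped by the contracted coordinate. Take $h=s$, $w=ds^2$ and $P=Q=wI$. This gives $\mathbb E\|G^{(l)}\|\le Csd^{1/2}\log d$ for each mode, and hence $\mathbb E\,\kappa(\mathbf S)\le Csd^{1/2}\log d$.

Markov's inequality and Theorem 3 give the first assertion. Taking $\mathbf X$ proportional to $\mathbf S$ gives the lower bound on the supremum. The upper bound is Lemma 12 below. ∎

### C.2. Proof of Theorem 2

In each case we construct a distribution $\nu$ and a random tensor $\mathbf S$. The tensor takes independent uniform signs on cells that partition the support of $\nu$, and vanishes elsewhere. We arrange two properties:

- $\mathbf S\in\mathcal T(d,r)$ with probability at least $15/16$;
- any $n$ cells have total $\nu$-mass at most $1/2$.

These imply the theorem. Clipping an estimator to $[-1,1]$ only reduces its error. The signs of unseen cells are independent of the data, so $\mathbb E\|\widehat{\mathbf T}-\mathbf S\|_\nu^2\ge1/2$. The event $\mathbf S\notin\mathcal T(d,r)$ contributes at most $4/16$ to this expectation. Hence some member of $\mathcal T(d,r)$ has risk at least $1/4$.

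Let $C_0$ be the constant in Corollary 4.

(a) Put $s=\min\{d,\lfloor r/(C_0d^{1/2}\log d)\rfloor\}$ and

$$E=\{(i,j,k):i+j+k\in\{1,\dots,s\}\bmod d\}.$$

Each fibre meets $E$ in $s$ positions, and $|E|=sd^2$. Take $\nu$ uniform on $E$, with single positions as cells. By Corollary 4, both properties hold for $n\le sd^2/2$.

(b) Choose an odd prime $q$ with $d/4\le q^2\le d$, and identify $\mathbb F_q^2$ with a subset of $[d]$. Write $\gamma_t=(t,t^2)$. For $y\in\mathbb F_q^2$ let

$$E_y=\{(x,\ x+\gamma_t,\ x+2\gamma_t+y):x\in\mathbb F_q^2,\ t\in\mathbb F_q\}.$$

These sets are disjoint and have size $q^3$. Each satisfies the hypothesis of Proposition 5, because $\gamma_t+\gamma_{t'}$ determines $\{t,t'\}$.

Let $E$ be the union of $p\le q^2$ of these sets. By convexity, every sign pattern on $E$ lies in $Cp\,\mathcal C$. Take $p=\lfloor c\sqrt r\rfloor$ and $\nu$ uniform on $E$, with single positions as cells. Both properties hold for $n\le pq^3/2$.

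(c) Put $p=\min\{d,\lfloor(r/(C_0\log d))^{2/3}\rfloor\}$. By Corollary 4, a random $p\times p\times p$ sign tensor lies in $\mathcal T(p,r)$ with probability at least $15/16$. Divide $[d]$ into $p$ intervals of length at most $2d/p$, and repeat each operator throughout its interval. This gives a tensor in $\mathcal T(d,r)$ whose cells have uniform mass at most $8/p^3$. Both properties hold for $n\le p^3/16$. ∎

## Appendix D. Analysis of the completion algorithm

**Lemma 12.** *For any positions $u_t=(i_t,j_t,k_t)$, $t\le n$, with repetitions allowed,*

$$\mathbb E\sup_{\mathbf X\in\mathcal K}\sum_t\varepsilon_t\mathbf X_{u_t}\le C\big(nd^{3/2}\log(dn)\big)^{1/2}.$$

*Proof.* A feasible $\varphi$ defines a semi-inner product $\langle v,w\rangle=\varphi(v^*w)$, for which words of length at most two have norm at most one. Cyclicity gives

$$\mathbf X_{ijk}=\langle c_k^*,a_ib_j\rangle=\langle a_i^*,b_jc_k\rangle=\langle b_j^*,c_ka_i\rangle,$$

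and the following form of (3):

$$\langle a_ib_j,a_{i'}b_{j'}\rangle=\langle a_{i'}^*a_i,\ b_{j'}b_j^*\rangle.\tag{20}$$

In particular $\|\mathbf X\|_\infty\le1$, so we may assume $n\ge d^{3/2}$. Put $h=n/d^{3/2}$. Call a pair $(j,k)$ or $(k,i)$ *heavy* if it occurs in more than $h$ samples.

There are at most $d^{3/2}$ heavy pairs $(j,k)$. We treat their samples as in [SS]. By Grothendieck's inequality, their contribution $\sum\varepsilon_t\langle a_{i_t}^*,b_{j_t}c_{k_t}\rangle$ is at most a constant times

$$\max_{x_i,\,y_{jk}\in\{\pm1\}}\ \sum\varepsilon_t\,x_{i_t}y_{j_tk_t}.$$

This is a maximum of at most $2^{d+d^{3/2}}$ Rademacher sums, so its expectation is at most $C(nd^{3/2})^{1/2}$. The same argument handles the remaining samples with a heavy pair $(k,i)$.

Divide all other samples into at most $2d$ groups, each with a common value of $k$ and at most $\lceil n/d\rceil$ members. Define $\mathcal P$ and $G$ as in Lemma 6, so that $|\mathcal P|\le2h^2d^2$. By Cauchy–Schwarz and (20), these samples contribute at most

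$$\Big(2d\sum_{\text{groups}}\Big\|\sum_{t\in\text{group}}\varepsilon_ta_{i_t}b_{j_t}\Big\|^2\Big)^{1/2}\le(2d)^{1/2}\Big(n+\sum_{i,i',j,j'}G_{(i,i'),(j,j')}\langle a_{i'}^*a_i,b_{j'}b_j^*\rangle\Big)^{1/2}.$$

Let each diagonal entry of $P$ and $Q$ be $h^2$ plus the corresponding number of pairs. Then $\operatorname{tr}P,\operatorname{tr}Q\le3h^2d^2$. For every feasible $\varphi$, the last sum is at most

$$(\operatorname{tr}P\,\operatorname{tr}Q)^{1/2}\,\|P^{-1/2}GQ^{-1/2}\|.$$

By Lemma 6 with $w=h^2$, its expectation is at most $Chd^2\log(dn)=Cnd^{1/2}\log(dn)$. Jensen's inequality completes the proof. ∎

*Proof of Theorem 1.* The true tensor is feasible, so $\widehat{\mathbf T}$ has zero empirical error. The loss $x\mapsto(x-\mathbf T_u)^2$ is $4$-Lipschitz on $[-1,1]$. Symmetrization and the contraction principle for Rademacher averages [LT] give

$$\mathbb E\|\widehat{\mathbf T}-\mathbf T\|_\nu^2\le\mathbb E\sup_{\mathbf X\text{ feasible}}\Big(\|\mathbf X-\mathbf T\|_\nu^2-\frac1n\sum_t(\mathbf X_{u_t}-\mathbf T_{u_t})^2\Big)\le\frac{C\sqrt r}{n}\,\mathbb E\sup_{\mathbf X\in\mathcal K}\sum_t\varepsilon_t\mathbf X_{u_t}.$$

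Apply Lemma 12 conditionally on the positions. ∎
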